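\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{Exponential Lower Bounds for Deterministic Group Strategyproof Constrained Heterogeneous $k$-facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group Strategyproof Constrained Heterogeneous $k$-facility Location}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine how the guarantees of Zhao, Liu, Fang and Nong for constrained heterogeneous two-facility location deteriorate with the number $k$ of facilities. The facilities must occupy different members of a given multiset of alternative locations on the line. Each agent has a private location, is publicly known to be interested in some of the facilities, and pays her distance to the farthest of them. We consider deterministic mechanisms that are group strategyproof in the weak sense: no coalition can make all of its members strictly better off.

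For every $k\ge 2$, we prove that the best approximation ratio of such mechanisms is exactly $2^k-1$ for the maximum cost, and lies between $2^k-1$ and $10\cdot 2^k$ for the sum cost. The lower bounds need only one agent per facility, and they assume neither Pareto optimality nor non-bossiness. They also show that serial dictatorship has the best sum cost ratio among deterministic group strategyproof mechanisms for metric matching. Our main tool is a fixed point theorem, obtained by showing that group strategyproofness forces unique sink orientations on certain cubes of location profiles.

\keywords{Mechanism design \and Facility location \and Group strategyproof \and Lower bound \and Unique sink orientation}
\end{abstract}

\section{Introduction}

In a constrained heterogeneous facility location game, a planner builds facilities of different kinds for agents who report their locations on a line. The planner is given a multiset of alternative locations, each of which can hold one facility. Under the Max-variant, an agent pays her distance to the farthest facility that she is interested in. Zhao et al.~\cite{Zhao2022} introduced this model and designed deterministic group strategyproof mechanisms for two facilities. They asked for better bounds in the optional setting, where agents may be interested in different facilities, and they suggested extending the model to more facilities.

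Compared with unconstrained models, the new difficulty is that one facility can displace another. A warehouse takes a site that a second warehouse needs, the second takes the site of a third, and the distances may double at every step. A mechanism that builds the facilities greedily in a fixed order clearly suffers from such a cascade. A general mechanism, however, sees all reported locations and knows who is interested in which facility. It could recognize a cascade and interrupt it, even at the price of an inefficient outcome.

We show that no deterministic group strategyproof mechanism can always do so. There is a single set of $k$ alternatives and $k$ agent locations on which every such mechanism carries out the whole cascade, once the agents are suitably assigned to the locations. Throughout, group strategyproofness has the weak meaning used in~\cite{Zhao2022}, which only excludes deviations that strictly benefit every member of the coalition.

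\subsection{Our Contribution}

Our results concern deterministic mechanisms for $k\ge2$ facilities, with private locations and public preferences. The model is given in Section~\ref{model}.

In Section~\ref{onetoone}, we study the one-to-one setting, where each facility serves its own single agent. We prove a fixed point theorem for group strategyproof mechanisms, and deduce that their approximation ratio is at least $2^k-1$ for both the sum cost and the maximum cost. It follows that serial dictatorship has the best sum cost ratio among deterministic group strategyproof mechanisms for metric matching.

In Section~\ref{optional}, we allow arbitrary preferences and any number of agents. For the sum cost, we give a group strategyproof mechanism with ratio at most $10\cdot2^k$, so the best ratio of such mechanisms is $\Theta(2^k)$. For the maximum cost, we give a group strategyproof mechanism with ratio $2^k-1$, which matches the lower bound exactly. For $k=3$, its ratio of $7$ is the best possible even among mechanisms that are only strategyproof.

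\subsection{Related Work}

Procaccia \& Tennenholtz~\cite{PT} made facility location the standard example of approximate mechanism design without money. For one facility restricted to given alternatives on the line, the best deterministic strategyproof ratio is $3$. This is due to Feldman et al.~\cite{FFG} for the sum cost and to Tang et al.~\cite{Tang} for the maximum cost.

For two facilities with Max-variant cost, Zhao et al.~\cite{Zhao2022} obtained the tight ratio $3$ when all agents are interested in both facilities. In the optional setting they obtained $2n+1$ for the sum cost and $9$ for the maximum cost. Their journal version~\cite{Zhao2023} formulates the model for $k$ facilities. Lotfi \& Voudouris~\cite{LV} lowered the two optional bounds to $11$ and $5$. Kanellopoulos et al.~\cite{KVZ} studied two facilities under the Sum-variant and obtained the tight ratio $3$ for the maximum cost. Kanellopoulos \& Voudouris~\cite{KV} proved a lower bound of $7$ for the sum cost. Each agent in their instances is interested in one facility, so the bound also holds under the Max-variant. To our knowledge, these constants were the best deterministic lower bounds for the present model, with or without coalitions. For group strategyproof mechanisms, our bounds exceed them from $k=3$ for the maximum cost and from $k=4$ for the sum cost.

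The one-to-one setting is metric one-sided matching on the line. Kalyanasundaram \& Pruhs~\cite{KP} showed that greedy matching has sum cost ratio $2^k-1$, and Caragiannis et al.~\cite{CFFHT} studied it as the serial dictatorship mechanism. Our instances are their classical doubling example and a variant of it. The closest earlier lower bounds concern mechanisms that see only rankings. Anari et al.~\cite{ACR} extended the bound $2^k-1$ to serializable mechanisms, which imitate a serial dictatorship on suitable instances. Charikar et al.~\cite{CHHHR} proved it for all deterministic mechanisms that are strategyproof and Pareto optimal. We allow the mechanism to see exact locations and require no efficiency property, but we use coalitions.

For assignment problems with unrestricted strict preferences, the strong form of group strategyproofness implies non-bossiness~\cite{Papai}: an agent cannot change the assignment of others without changing her own. The weak form does not. For example, deferred acceptance is weakly group strategyproof~\cite{DF} but can be bossy. Our proof therefore has to control mechanisms in which moving one agent rearranges the other facilities.

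Unique sink orientations of cubes were studied by Szab\'o \& Welzl~\cite{SW}. The minimal obstructions to them were analyzed by Bosshard \& G\"artner~\cite{BG} and, in terms of Boolean networks, by Richard~\cite{Richard}. The antipodal symmetry in the proof of Lemma~\ref{cube} comes from these works, and we reprove it for completeness. Our contribution is that weak group strategyproofness excludes all such obstructions. Counting faces through their sinks is also a classical device; see Kalai~\cite{Kalai}.

\section{Model}\label{model}

There are $n$ agents $N=\{1,\ldots,n\}$ and $k\ge2$ facilities $\mathcal{F}=\{F_1,\ldots,F_k\}$. Agent $i$ has a private location $x_i\in\mathbb{R}$ and a public nonempty preference $p_i\subseteq\mathcal{F}$, the set of facilities that she is interested in. We write $\mathbf{x}$ and $\mathbf{p}$ for the two profiles, and $\mathbf{x}_S$ and $\mathbf{x}_{-S}$ for the locations of the agents inside and outside a set $S$.

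The alternatives form a public multiset $A=\{a_1,\ldots,a_m\}$ of real numbers, with $m\ge k$. Two copies of the same number count as different alternatives. A feasible solution $\mathbf{y}=(y_1,\ldots,y_k)$ consists of $k$ different alternatives, with $F_j$ built at $y_j$.

\vspace{1.2ex}
\noindent\textbf{Individual and Social Objectives.}
Agent $i$ has cost $c_i(\mathbf{y},x_i)=\max_{F_j\in p_i}|y_j-x_i|$. The sum cost is $sc(\mathbf{y},\mathbf{x})=\sum_{i\in N}c_i(\mathbf{y},x_i)$, and the maximum cost is $mc(\mathbf{y},\mathbf{x})=\max_{i\in N}c_i(\mathbf{y},x_i)$.

\begin{definition}
A \textbf{deterministic mechanism} $f$ assigns a feasible solution to every instance $(\mathbf{x},\mathbf{p},A)$. We write $f(\mathbf{x})$ when $\mathbf{p}$ and $A$ are fixed.
\end{definition}

\begin{definition}
A mechanism $f$ is \textbf{group strategyproof} if there is no instance with a nonempty set $S\subseteq N$ and reports $\mathbf{x}'_S$ such that
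\[
c_i(f(\mathbf{x}'_S,\mathbf{x}_{-S}),x_i)<c_i(f(\mathbf{x}),x_i)\quad\text{for all } i\in S.
\]
It is \textbf{strategyproof} if there is no such deviation with $|S|=1$.
\end{definition}

\begin{definition}
The \textbf{approximation ratio} of $f$ under the sum cost objective is the infimum of all $\rho$ such that $sc(f(\mathbf{x}),\mathbf{x})\le\rho\cdot\min_{\mathbf{y}}sc(\mathbf{y},\mathbf{x})$ on every instance with $k$ facilities. For the maximum cost objective, replace $sc$ by $mc$.
\end{definition}

\noindent\textbf{Notations.}
Let $[k]=\{1,\ldots,k\}$. For a list of points, $\mathrm{lt}$, $\mathrm{rt}$ and $\mathrm{med}$ denote its leftmost point, its rightmost point and its left median. The \emph{class} of a preference $P\subseteq\mathcal{F}$ is $N_P=\{i\in N\mid p_i=P\}$. For binary vectors, $\oplus$ is coordinatewise addition modulo $2$, and $\bar u$ is the complement of $u$.

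\section{One-to-one Setting}\label{onetoone}

In this section, $n=m=k$ and $p_i=\{F_i\}$ for every agent $i$. These are special instances of the optional setting, so their lower bounds apply there too.

We say that alternatives $s_1,\ldots,s_k$ and points $t_1<\cdots<t_k$ form a \emph{cascade} if
\begin{equation}\label{cascade}
0=s_k<s_1<\cdots<s_{k-1}
\quad\text{and}\quad
\frac{s_j}{2}<t_j<\frac{s_1+s_j}{2}\ \text{ for all } j<k.
\end{equation}
Note that $s_k$ is the leftmost alternative. In a cascade, agents at $t_j$ and at $t_{j+1}$ agree on which $j$ alternatives are the best:
\begin{equation}\label{agree}
|s_l-t|<|s_h-t|\quad\text{whenever } l\le j<h \text{ and } t\in\{t_j,t_{j+1}\}.
\end{equation}
Indeed, if $h=k$, then $t\ge t_j>s_l/2$. If $h<k$, then $s_l<s_h$ and $t\le t_{j+1}<(s_1+s_{j+1})/2\le(s_l+s_h)/2$.

Suppose that an agent chooses between the reports $t_j$ and $t_{j+1}$, and say that she wins if her facility is built in $\{s_1,\ldots,s_j\}$. By~(\ref{agree}), she prefers winning to losing at both locations. When $d$ agents each face such a choice, a mechanism induces a map $w$ from their $d$ choices to their $d$ results. The hypothesis of the next lemma says that no coalition of losers can turn into winners.

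\begin{lemma}\label{cube}
Let $w:\{0,1\}^d\to\{0,1\}^d$. Suppose that there are no $u\ne u'$ such that $w_i(u)=0$ and $w_i(u')=1$ for every $i$ with $u_i\ne u'_i$. Then $u\mapsto u\oplus w(u)$ is a bijection. In particular, $w$ has exactly one fixed point.
\end{lemma}

The lemma also applies to every face of the cube, so $u\oplus w(u)$ is the outmap of a unique sink orientation. The profiles in $\{t_1,\ldots,t_k\}^k$ form a grid made of such cubes. An alternating count over all of them gives the following fixed point theorem.

\begin{lemma}\label{fixed}
Let $s_1,\ldots,s_k$ and $t_1,\ldots,t_k$ form a cascade, and let $A=\{s_1,\ldots,s_k\}$. Let $f$ be a deterministic mechanism for the one-to-one setting that is group strategyproof when true and reported locations are restricted to $\{t_1,\ldots,t_k\}$. Then exactly one permutation $\pi$ of $[k]$ satisfies
\[
f(t_{\pi(1)},\ldots,t_{\pi(k)})=(s_{\pi(1)},\ldots,s_{\pi(k)}).
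\]
\end{lemma}

On this profile, the rightmost agent is served at the leftmost alternative. The planner could instead have served $t_1$ at $s_k$ and each other $t_j$ at $s_{j-1}$. It remains to choose the distances for each objective.

\subsection{Sum Cost}

We use the alternatives $0,2,4,\ldots,2^{k-1}$, with agents slightly to the right of $1,2,4,\ldots,2^{k-1}$.

\begin{theorem}\label{sc-lower}
For $k\ge2$ facilities, no deterministic group strategyproof mechanism has a sum cost approximation ratio below $2^k-1$, even in the one-to-one setting.
\end{theorem}

In metric matching, $k$ agents and $k$ items lie in a metric space, and each agent pays her distance to the item that she receives. Serial dictatorship lets the agents take their nearest free item in a fixed order. Its sum cost is at most $2^k-1$ times the optimum in every metric space~\cite{KP,CFFHT}.

\begin{corollary}\label{matching}
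For metric matching with $k\ge2$ agents, the best worst-case sum cost ratio of a deterministic group strategyproof mechanism is $2^k-1$. This holds whether agents report locations or only rankings, and the lower bound already holds on the line.
\end{corollary}

\subsection{Maximum Cost}

Under this objective, every agent may pay $1$ in the optimum. We therefore stretch the cascade to the alternatives $0,2,6,\ldots,2^k-2$, with agents slightly to the right of $1,3,7,\ldots,2^k-1$.

\begin{theorem}\label{mc-lower}
For $k\ge2$ facilities, no deterministic group strategyproof mechanism has a maximum cost approximation ratio below $2^k-1$, even in the one-to-one setting. For $k=3$, the bound holds for all deterministic strategyproof mechanisms.
\end{theorem}

\section{Optional Setting}\label{optional}

In this section, the number of agents and their preferences are arbitrary. Both of our mechanisms have the following form.

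A \emph{sequential mechanism} works in rounds. Each round belongs to a group $G$ of agents with a common preference, and the sequence of groups depends only on $\mathbf{p}$. The round first computes an \emph{anchor} $z$ by one of the rules
\begin{equation}\label{anchor}
z=\mathrm{med}(\mathbf{x}_G)
\qquad\text{or}\qquad
z=\mathrm{med}\bigl(\mathrm{lt}(\mathbf{x}_G),\mathrm{rt}(\mathbf{x}_G),y\bigr),
\end{equation}
where $y$ is the location of the most recently built facility. The choice of rule also depends only on $\mathbf{p}$. The round then takes the unbuilt facilities that $G$ is interested in, in order of index, and builds each at the free alternative nearest to $z$. Ties go to the alternative with the smaller index in $A$. After the last round, facilities that interest nobody are built at the free alternatives of smallest index.

\begin{lemma}\label{gsp}
Every sequential mechanism is group strategyproof.
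\end{lemma}

In the analysis, we renumber the facilities in the order in which they are built, and write $z_j$ for the anchor used for $F_j$.

\subsection{Sum Cost}

\noindent\textit{Mechanism 1.}
Scan the nonempty classes $N_P$ by non-increasing size, with a fixed order among classes of equal size. If $P$ contains an unbuilt facility, run a round with group $N_P$ and anchor $\mathrm{med}(\mathbf{x}_{N_P})$.

\vspace{1.2ex}
This mechanism can lose an exponential factor in two ways. The facilities may form a cascade, and a facility placed by one class may interest up to $2^{k-1}$ classes. The two losses do not multiply. Many classes can share a facility cheaply only if many optimal locations are close together, and by the next lemma this shortens every cascade.

\begin{lemma}\label{gap}
Suppose that $F_1,\ldots,F_j$ are built in the rounds of a sequential mechanism. Let $\mathbf{y}^\star$ be a feasible solution with $|z_l-y_l^\star|\le E$ for all $l\le j$. If $b\ge1$ of the alternatives $y_1^\star,\ldots,y_j^\star$ lie in an interval of length $L$, then
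\[
|y_l-y_l^\star|\le2^{j-b}(L+2E)\quad\text{for all } l\le j.
\]
\end{lemma}

\begin{theorem}\label{sc-upper}
Mechanism 1 is group strategyproof, and its sum cost is at most $10\cdot2^k$ times the optimum.
\end{theorem}

\subsection{Maximum Cost}

A direct greedy analysis gives the ratio $2^k+1$, and only the last facility can push the ratio above $2^k-1$. We save the difference by pulling its anchor towards the facility built just before it. For two facilities, Kanellopoulos et al.~\cite{KVZ} similarly let the second choice depend on where the agents lie relative to the first facility. The case $k=2$ of Theorem~\ref{mc-upper} is essentially contained in their work together with~\cite{Zhao2022}.

\vspace{1.2ex}
\noindent\textit{Mechanism 2.}
The rounds are chosen as follows.
\begin{itemize}
\item[$\bullet$] If $|p_i|\ge2$ for some agent, scan the first such agent and then all other agents in order of index. Whenever the scanned agent $i$ is interested in an unbuilt facility, run a round with group $\{i\}$ and anchor $x_i$.
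\item[$\bullet$] If $|p_i|=1$ for all agents, run one round for each nonempty class $N_{\{F_j\}}$, in order of $j$. Use the first rule of~(\ref{anchor}) in the first round and the second rule in all later rounds.
\end{itemize}

\begin{theorem}\label{mc-upper}
For every $k\ge2$, Mechanism 2 is group strategyproof, and its maximum cost approximation ratio is $2^k-1$.
\end{theorem}

\section{Conclusion}

We studied deterministic group strategyproof mechanisms for constrained heterogeneous $k$-facility location with Max-variant cost and public optional preferences. Their best ratio is $2^k-1$ for the maximum cost and $\Theta(2^k)$ for the sum cost. Thus the ratios can be made independent of the number of agents for every $k$, but they must grow exponentially with $k$.

Three questions remain. First, we have not determined the constant factor for the sum cost. The bound of~\cite{KV} shows that $2^k-1$ is not the exact value for $k=2$ once a facility may serve several agents. Second, our lower bounds for general $k$ use coalitions, and we do not claim them for mechanisms that are only strategyproof. Lemma~\ref{cube} fails if only single deviations are excluded, as $w(u_1,u_2)=(u_2,1-u_1)$ shows. Third, the bad permutation in Lemma~\ref{fixed} depends on the mechanism, so a different argument is needed for randomized mechanisms.

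\appendix

\section{Missing Proofs}

\subsection{Proof of Lemma \ref{cube}}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$ and $\sigma(u)=u\oplus w(u)$.

Fix the coordinates outside a proper subset $D\subset[d]$, and keep only the components of $w$ in $D$. The resulting map on this face again satisfies the hypothesis. By induction, $u\mapsto(\sigma_i(u))_{i\in D}$ is a bijection from the face onto $\{0,1\}^D$. This has two consequences.

\vspace{1.1ex}
\noindent\textbf{Claim 1.} If $u'\notin\{u,\bar u\}$, then there is an $i$ with $u_i\ne u'_i$ and $w_i(u)=w_i(u')$. In particular, $\sigma(u)\ne\sigma(u')$.

Indeed, the set $D$ on which $u$ and $u'$ differ is nonempty and proper. Hence $\sigma_i(u)\ne\sigma_i(u')$ for some $i\in D$, which means that $w_i(u)=w_i(u')$.

\vspace{1.1ex}
\noindent\textbf{Claim 2.} If $q,q'\in\{0,1\}^d$ differ in exactly one coordinate $i$, then $|\sigma^{-1}(q)|+|\sigma^{-1}(q')|=2$.

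Indeed, each of the faces $u_i=0$ and $u_i=1$ contains exactly one $u$ for which $\sigma(u)$ agrees with $q$ outside coordinate $i$.

\vspace{1.1ex}
Suppose that $\sigma$ is not a bijection. Then some vector has no preimage. By Claim~2 and the connectivity of the cube, every vector has either $0$ or $2$ preimages. Thus every $u$ shares its value of $\sigma$ with another vertex, which must be $\bar u$ by Claim~1. Therefore
\begin{equation}\label{selfdual}
w(\bar u)=\overline{w(u)}\quad\text{for all } u.
\end{equation}

We next show that $w$ is injective. Let $u\ne v$. If $v=\bar u$, then $w(u)\ne w(v)$ by~(\ref{selfdual}). Otherwise $\bar v\notin\{u,\bar u\}$. Claim~1 and~(\ref{selfdual}) then give an $i$ with $w_i(u)=w_i(\bar v)=1-w_i(v)$, so again $w(u)\ne w(v)$.

Hence $w$ is surjective, and some $u$ has $w(u)=(0,\ldots,0)$. By~(\ref{selfdual}), $w(\bar u)=(1,\ldots,1)$. The pair $u,\bar u$ contradicts the hypothesis. So $\sigma$ is a bijection, and the fixed points of $w$ are the elements of the one-element set $\sigma^{-1}(0,\ldots,0)$.
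\qed
\end{proof}

\subsection{Proof of Lemma \ref{fixed}}

\begin{proof}
Define $g:[k]^k\to[k]^k$ by
\[
f(t_{v_1},\ldots,t_{v_k})=(s_{g_1(v)},\ldots,s_{g_k(v)}).
\]
By feasibility, $g(v)$ is always a permutation. It therefore suffices to show that $g$ has exactly one fixed point.

A \emph{box} is a set $B=B_1\times\cdots\times B_k\subseteq[k]^k$ in which each $B_i$ is of the form $\{b_i\}$ or $\{b_i,b_i+1\}$. Let $D(B)=\{i\mid|B_i|=2\}$. Call $v\in B$ a \emph{source} of $B$ if for every $i\in D(B)$,
\begin{equation}\label{source}
\bigl(v_i=b_i\text{ and }g_i(v)>v_i\bigr)
\quad\text{or}\quad
\bigl(v_i=b_i+1\text{ and }g_i(v)<v_i\bigr).
\end{equation}

\noindent\textbf{Claim.} Every box has exactly one source.

Identify $v\in B$ with $u\in\{0,1\}^{D(B)}$ through $u_i=v_i-b_i$. For $i\in D(B)$, put $w_i(u)=1$ if $g_i(v)\le b_i$, and $w_i(u)=0$ otherwise. Condition~(\ref{source}) says that $w_i(u)=u_i$, so the sources of $B$ are the fixed points of $w$.

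Suppose that $u\ne u'$ violate the hypothesis of Lemma~\ref{cube}. Let $v,v'$ be the corresponding points of $B$, and let $S=\{i\mid v_i\ne v'_i\}$. Take $(t_{v_1},\ldots,t_{v_k})$ as the true profile, and let each $i\in S$ report $t_{v'_i}$. The facility of each $i\in S$ then moves from some $s_h$ with $h>b_i$ to some $s_l$ with $l\le b_i$. Her true location is $t_{b_i}$ or $t_{b_i+1}$, so she strictly gains by~(\ref{agree}). This contradicts group strategyproofness. Hence Lemma~\ref{cube} applies and proves the claim.

\vspace{1.1ex}
We now evaluate $\sum_B(-1)^{|D(B)|}$, taken over all boxes, in two ways. Each factor $B_i$ is one of $k$ singletons or one of $k-1$ pairs. Thus the sum equals $(k-(k-1))^k=1$.

Alternatively, group the boxes by their source. For $v\in[k]^k$, let $U(v)=\{i\mid g_i(v)\ne v_i\}$. A box with source $v$ has $D(B)\subseteq U(v)$. Conversely, each $D\subseteq U(v)$ gives exactly one box with source $v$ and $D(B)=D$. For $i\in D$, its factor $B_i$ consists of $v_i$ and the neighbor of $v_i$ in the direction of $g_i(v)$, which lies in $[k]$. For $i\notin D$, its factor is $\{v_i\}$. Therefore
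\[
1=\sum_{v\in[k]^k}\ \sum_{D\subseteq U(v)}(-1)^{|D|}
=\bigl|\{v\in[k]^k\mid U(v)=\emptyset\}\bigr|.
\]
So $g$ has exactly one fixed point.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{sc-lower}}

\begin{proof}
Let $0<\varepsilon<1$. Put $s_k=0$, $s_j=2^j$ for $j<k$, and $t_j=2^{j-1}+\varepsilon$ for $j\le k$. Since $s_1=2$ and $t_j=s_j/2+\varepsilon$ for $j<k$, condition~(\ref{cascade}) holds.

Let $f$ be deterministic and group strategyproof, and let $\mathbf{x}$ be the profile given by Lemma~\ref{fixed}. Then
\[
sc(f(\mathbf{x}),\mathbf{x})=\sum_{j=1}^{k-1}(2^{j-1}-\varepsilon)+(2^{k-1}+\varepsilon)\ge2^k-1-k\varepsilon.
\]
Serving the agent at $t_1$ at $0$, and the agent at $t_j$ at $s_{j-1}$ for each $j\ge2$, has sum cost $1+k\varepsilon$. The ratio of $f$ is thus at least $(2^k-1-k\varepsilon)/(1+k\varepsilon)$, which tends to $2^k-1$ as $\varepsilon\to0$.
\qed
\end{proof}

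\subsection{Proof of Corollary \ref{matching}}

\begin{proof}
Serial dictatorship uses only rankings. It is group strategyproof, because the first member of a coalition to choose faces the same free items as before and cannot gain. Its ratio is at most $2^k-1$ by~\cite{KP,CFFHT}.

For reported locations, the lower bound is Theorem~\ref{sc-lower}. In its proof, all alternatives are even integers and no $t_j$ is an integer, so each $t_j$ ranks the alternatives strictly. A group strategyproof mechanism on rankings therefore induces a group strategyproof mechanism on $\{t_1,\ldots,t_k\}^k$. This is all that Lemma~\ref{fixed} requires, so the same bound follows.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{mc-lower}}

\begin{proof}
Let $0<\varepsilon<1$. Put $s_k=0$, $s_j=2^{j+1}-2$ for $j<k$, and $t_j=2^j-1+\varepsilon$ for $j\le k$. Again $s_1=2$ and $t_j=s_j/2+\varepsilon$ for $j<k$, so this is a cascade.

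Consider any profile with one agent at each $t_j$. Serving $t_1$ at $0$ and each other $t_j$ at $s_{j-1}$ has maximum cost $1+\varepsilon$. By Lemma~\ref{fixed}, a deterministic group strategyproof mechanism serves the agent at $t_k$ at $s_k=0$ on one such profile. Its ratio is therefore at least $(2^k-1+\varepsilon)/(1+\varepsilon)$, which tends to $2^k-1$ as $\varepsilon\to0$.

Now let $k=3$, and assume only strategyproofness. Start with all three agents at $t_2$, and move the agent served at $s_1$ to $t_1$. She is still served at $s_1$, since otherwise she would gain by reporting $t_2$, by~(\ref{agree}) with $j=1$. In the new profile, one of the two agents at $t_2$ is served at $s_3$. Move her to $t_3$. She is still served at $s_3$, since otherwise she would have gained at $t_2$ by reporting $t_3$, by~(\ref{agree}) with $j=2$. The final profile has one agent at each $t_j$, and the agent at $t_3$ is served at $0$. The same calculation applies.
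\qed
\end{proof}

\subsection{Proof of Lemma \ref{gsp}}

\begin{proof}
Suppose that a coalition $S$ changes the outcome by misreporting. Consider the first round in which some facility is built at a different alternative, and let $G$ be its group. The earlier rounds have the same results in both runs, so the anchor must have changed from $z$ to some $z'\ne z$. Assume that $z'<z$. The other case is symmetric, as we only use that ties are broken in a fixed order.

\vspace{1.1ex}
\noindent\textbf{Claim.} Some $i\in S\cap G$ has $x_i\ge z$.

The set $S\cap G$ is nonempty, because the anchor changed. Suppose that all its members lie strictly to the left of $z$. Under the first rule of~(\ref{anchor}), the number of reports from $G$ that are at least $z$ does not decrease, so $z'\ge z$. Under the second rule, $\mathrm{lt}(\mathbf{x}_G)<z\le\mathrm{rt}(\mathbf{x}_G)$, which implies $y\ge z$. The rightmost agent of $G$ is not in $S$, so the rightmost report remains at least $z$. Two of the three arguments of the median are then at least $z$, and again $z'\ge z$. Both cases contradict $z'<z$.

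\vspace{1.1ex}
Let $W$ and $W'$ be the sets of alternatives used in this round in the truthful and the manipulated run. They have equal size, and they are initial segments of the same free alternatives, ordered by distance from $z$ and from $z'$ respectively.

Let $a\in W\setminus W'$, and choose any $a'\in W'\setminus W$. The function $h(t)=|a'-t|-|a-t|$ is monotone, and $h(z')\le0\le h(z)$. These two values are not both zero, since a tie would be broken in the same way at $z$ and at $z'$. Hence $h$ is non-decreasing, and $h(x_i)\ge h(z)\ge0$. It follows that
\[
\max_{a\in W}|a-x_i|\le\max_{a'\in W'}|a'-x_i|.
\]
Agent $i$ is interested in every facility of this round. All her other facilities were built in earlier rounds, at the same alternatives in both runs. So her cost does not decrease.
\qed
\end{proof}

\subsection{Proof of Lemma \ref{gap}}

\begin{proof}
Sort $y_1^\star,\ldots,y_j^\star$ along the line. There are $j-1$ gaps between consecutive points, possibly of length zero. We mark some of the gaps, and write $T$ for the total length marked so far.

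First mark the $b-1$ gaps between $b$ consecutive points in the given interval, so that $T\le L$. Then, as long as some unmarked gap has length at most $T+2E$, mark it. There are at most $j-b$ such steps, and each at most doubles $T+2E$. At the end,
\[
T+2E\le2^{j-b}(L+2E),
\]
and every unmarked gap is longer than $T+2E$. The unmarked gaps divide the indices $1,\ldots,j$ into blocks. Two points $y_l^\star$ and $y_h^\star$ are at distance at most $T$ if $l$ and $h$ are in the same block, and at distance more than $T+2E$ otherwise.

We prove $|y_l-y_l^\star|\le T+2E$ by induction on $l\le j$. Let $C$ be the block containing $l$, and consider the moment just before $F_l$ is built. By induction, no facility with index outside $C$ occupies an alternative $y_h^\star$ with $h\in C$. There are $|C|$ such alternatives, and at most $|C|-1$ facilities with index in $C$ have been built. So one of these alternatives is free, and its distance from $z_l$ is at most $T+E$. Hence $|y_l-z_l|\le T+E$, and $|y_l-y_l^\star|\le T+2E$.
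\qed
\end{proof}

\subsection{Proof of Theorem \ref{sc-upper}}

\begin{proof}
Group strategyproofness follows from Lemma~\ref{gsp}. Let $\mathbf{y}$ be the output and $\mathbf{y}^\star$ an optimal solution. Put $c_i^\star=c_i(\mathbf{y}^\star,x_i)$ and $OPT=\sum_{i\in N}c_i^\star$.

Let $F_1,\ldots,F_{k'}$ be the facilities built in rounds, and let $n_j$ be the size of the class whose round builds $F_j$. Then $n_1\ge\cdots\ge n_{k'}$. Every class interested in $F_j$ has size at most $n_j$, because $F_j$ is built by the first such class in the scan.

Since $z_l$ is a median, at least $n_l/2$ agents of its class are at distance at least $|z_l-y_l^\star|$ from $y_l^\star$. These agents are interested in $F_l$. With $E_j=2\,OPT/n_j$, we obtain
\[
|z_l-y_l^\star|\le\frac{2\,OPT}{n_l}\le E_j\quad\text{for all } l\le j.
\]

Fix $j\le k'$. Let $M_j$ be the set of agents $i$ for whom $F_j$ is the facility of largest index in $p_i$, and let $\Delta_j=\max_{l\le j}|y_l-y_l^\star|$. By the triangle inequality,
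\begin{equation}\label{excess}
c_i(\mathbf{y},x_i)\le c_i^\star+\Delta_j\quad\text{for all } i\in M_j.
\end{equation}
Let $Q=\{F_l\mid l\le j,\ |y_l^\star-y_j^\star|\le E_j\}$ and $b=|Q|$, and note that $F_j\in Q$. Apply Lemma~\ref{gap} with $E=E_j$ twice: to a single point with $L=0$, and to the $b$ optimal locations of $Q$ with $L=2E_j$. This gives
\begin{equation}\label{two}
\Delta_j\le2^jE_j
\qquad\text{and}\qquad
\Delta_j\le2^{j-b+2}E_j.
\end{equation}
We split the agents of $M_j$ into two cases.

\textit{Case 1:} $p_i\subseteq Q$. All these preferences contain $F_j$, so these agents form at most $2^{b-1}$ classes, each of size at most $n_j$. By the second bound in~(\ref{two}), their terms $\Delta_j$ in~(\ref{excess}) add up to at most
\[
2^{b-1}n_j\cdot2^{j-b+2}E_j=2^{j+2}\,OPT.
\]

\textit{Case 2:} $p_i\not\subseteq Q$. Agent $i$ is interested in $F_j$ and in some $F_l$ with $|y_l^\star-y_j^\star|>E_j$. Hence $c_i^\star\ge E_j/2$. By the first bound in~(\ref{two}), $\Delta_j\le2^{k+1}c_i^\star$.

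The sets $M_1,\ldots,M_{k'}$ partition $N$. Summing~(\ref{excess}) over all agents yields
\[
sc(\mathbf{y},\mathbf{x})\le\Bigl(1+\sum_{j=1}^{k}2^{j+2}+2^{k+1}\Bigr)OPT=(10\cdot2^k-7)\,OPT,
\]
which proves the theorem.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{mc-upper}}

\begin{proof}
Group strategyproofness follows from Lemma~\ref{gsp}, so the ratio is at least $2^k-1$ by Theorem~\ref{mc-lower}. For the upper bound, we refine the usual exchange analysis of greedy matching.

Let $\mathbf{y}^\star$ be an optimal solution and $R$ its maximum cost. Every agent interested in $F_j$ is within distance $R$ of $y_j^\star$. The anchor $z_j$ lies in the interval spanned by such agents, so $|z_j-y_j^\star|\le R$.

During the run, we reserve a free alternative $r_l$ for each unbuilt facility $F_l$, with different facilities having different reservations. Initially $r_l=y_l^\star$. If $F_j$ is built at the reservation $r_l$ of some $l>j$, then $F_l$ takes over the reservation $r_j$. Let $\Phi_j=\sum_{l>j}|r_l-y_l^\star|$, measured after $F_j$ is built and the reservations are updated. Thus $\Phi_0=0$.

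Consider the step in which $F_j$ is built in a round, and let $\varphi_j=|r_j-y_j^\star|$ just before it. Then $\varphi_j\le\Phi_{j-1}$. Since $r_j$ is free,
\begin{equation}\label{step}
|y_j-z_j|\le|r_j-z_j|\le R+\varphi_j
\qquad\text{and}\qquad
|y_j-r_j|\le2|r_j-z_j|\le2R+2\varphi_j.
\end{equation}
At most one other reservation changes, and it moves by $|y_j-r_j|$. Hence
\begin{equation}\label{potential}
\Phi_j\le\Phi_{j-1}-\varphi_j+|y_j-r_j|\le2\Phi_{j-1}+2R,
\end{equation}
and so $\Phi_j\le(2^{j+1}-2)R$. Every agent $i$ interested in $F_j$ satisfies
\begin{equation}\label{agent}
|x_i-y_j|\le|x_i-z_j|+|z_j-y_j|\le3R+\Phi_{j-1}\le(2^j+1)R.
\end{equation}
For $j\le k-1$ this is at most $(2^k-1)R$, since $k\ge2$. It remains to bound $|x_i-y_k|$ for an agent $i$ interested in $F_k$. If such an agent exists, then all $k$ facilities are built in rounds.

\textit{Case 1:} Some agent is interested in at least two facilities. Then $z_1=z_2$, and both $y_1^\star$ and $y_2^\star$ are within distance $R$ of this anchor. Just before $F_2$ is built, $r_2$ is one of these two alternatives. Thus $|y_2-z_2|\le R$ and $|y_2-r_2|\le2R$.

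If $k=2$, this gives $|x_i-y_2|\le3R$. If $k\ge3$, the first inequality in~(\ref{potential}) gives $\Phi_2\le\Phi_1+2R\le4R$. Each later step at most doubles $\Phi_j+2R$, so $\Phi_{k-1}+2R\le6\cdot2^{k-3}R$. By~(\ref{agent}),
\[
|x_i-y_k|\le3R+\Phi_{k-1}\le(6\cdot2^{k-3}+1)R\le(2^k-1)R.
\]

\textit{Case 2:} Every agent is interested in exactly one facility. From now on, $r_{k-1}$ and $r_k$ denote the reservations just before $F_{k-1}$ is built. Then
\[
\varphi_{k-1}+|r_k-y_k^\star|=\Phi_{k-2}\le(2^{k-1}-2)R.
\]

\textit{Case 2.1:} $F_{k-1}$ is not built at the alternative $r_k$. The reservation of $F_k$ does not change, so $\Phi_{k-1}\le\Phi_{k-2}$. By~(\ref{agent}),
\[
|x_i-y_k|\le3R+\Phi_{k-2}\le(2^{k-1}+1)R\le(2^k-1)R.
\]

\textit{Case 2.2:} $F_{k-1}$ is built at $r_k$. Then $r_{k-1}$ is still free when $F_k$ is built. By the second rule of~(\ref{anchor}), $z_k$ is the point nearest to $y_{k-1}$ in the interval spanned by the agents interested in $F_k$. In particular, $z_k$ lies between $x_i$ and $y_{k-1}$. Using this, the equality $y_{k-1}=r_k$ and~(\ref{step}), we obtain
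\begin{align*}
|x_i-y_k|
&\le|x_i-z_k|+|z_k-r_{k-1}|\\
&\le|x_i-y_{k-1}|+|y_{k-1}-r_{k-1}|\\
&\le\bigl(R+|r_k-y_k^\star|\bigr)+\bigl(2R+2\varphi_{k-1}\bigr)\\
&\le3R+2\Phi_{k-2}\le(2^k-1)R.
\end{align*}

In all cases, every agent has cost at most $(2^k-1)R$.
\qed
\end{proof}

\end{document}
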